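# RETRAINING ESCAPES ITS BLIND SUBSPACE IN LARGE PERFORMATIVE MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once a performative MDP has more than $|S|^2$ response parameters, every deterministic policy has a blind subspace, and a learner that never explores can stop at a wrong policy. We ask whether it does. We study exponential-tilt models with Gaussian triggers and response strengths, a reward response shared by all state–action pairs, and Gaussian observations. In these models the blind subspace is as harmful as it can be: even the worst policy can be self-confirming. Nevertheless, for any fixed ratio $\psi\asymp p/|S|^2$ and any fixed noise level, plain retraining identifies the response and has Bayesian regret $\tilde O(\sqrt{\psi T})$, up to a per-round term that vanishes as $|S|$ grows. This persists for $p$ polynomially larger than $|S|^2$, where each policy sees a vanishing fraction of the parameters. Up to logarithms, no learner that deploys deterministic policies becomes near-optimal sooner. The cause is performativity itself: learning moves the policy, and moving the policy turns the blind subspace. Dvoretzky's phenomenon keeps this loop from stalling.

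## 1 INTRODUCTION

A policy deployed in performative reinforcement learning alters the MDP that generates its data (Mandal et al., 2023). Anonymous (2026) determined what those data reveal about a response with $p$ unknown parameters. A deterministic policy sees at most $|S|^2$ directions, and the others form its *blind subspace*. A certainty-equivalent (CE) learner always deploys the optimum of its current estimate, so if a blind direction can change the best policy, it can stop at a wrong one for good. For finite model classes, such self-confirming alternatives are exactly what makes greedy learning fail with positive probability (Slivkins et al., 2025). Together these results suggest that retraining needs exploration once $p>|S|^2$.

They describe where a learner can stop, however, and not where it is likely to go. In the experiments of Anonymous (2026, Figure 3b), random environments that fail the blind-subspace test do no worse than those that pass it. That paper leaves open how to tell in advance whether a possible trap will catch the learner. We settle this for a class of large random models. In that class, $|S|^2$ is the threshold for traps to exist, but retraining keeps succeeding well beyond it.

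**Contributions.**

- **Learning without exploration past the dimension threshold.** Every plan fails the test (Proposition 1), yet the expected loss of CE in round $t$ is
$$\tilde O\big(\sqrt{\psi/t}+\psi\,|S|^{-1/22}\big).$$
The same bound holds for its mean squared error per parameter (Theorem 4). The base MDP and the transition shapes are deterministic, subject to four conditions. For random shapes $\psi\asymp p/|S|^2$, and the limiting loss vanishes for all $p$ between $|S|^2$ and $|S|^{2+1/23}$ (Corollary 1).
- **Exploring would save little time.** For random shapes, CE reaches any fixed accuracy in $\tilde O(\psi)$ deployments. Every learner that deploys deterministic policies needs $\Omega(\psi)$ (Proposition 2).
- **A mechanism.** The estimated reward response moves like a Brownian motion run on an information clock (Theorem 1). Along such a path the occupancy polytope looks round, so each advance of the clock moves the plan in a new direction (Theorem 3). Each such move advances the clock in turn, and the two effects compound geometrically (Theorem 2).

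## 2 SETTING

**Performative MDP.** We use the tilt model of Anonymous (2026). Write $n=|S|\ge2$. Let $d_\pi$ be the normalized discounted state occupancy of $\pi$ under the base kernel $P_0$, and put $x_\pi=\sqrt n\,d_\pi$, so that $\|x_\pi\|\ge1$. Deploying $\pi$ induces

$$P^\epsilon_\pi(\cdot\mid s,a)\propto P_0(\cdot\mid s,a)\exp\Big(\sum_j\epsilon_jg_j(\pi)B_j(s,a,\cdot)\Big),\qquad r^\epsilon_\pi=r_0+\frac1{\sqrt{np}}\sum_j\epsilon_jg_j(\pi).\tag{1}$$

The shapes $B_j$ are centred over successors, and the triggers are $g(\pi)=\Phi x_\pi$. The entries of $\Phi\in\mathbb R^{p\times n}$ and $\epsilon\in\mathbb R^p$ are independent standard Gaussians. The learner knows everything except $\epsilon$. The reward response is an externality, the same at every pair. In the notation of that paper, $W_j\equiv-1$ and $\kappa=(np)^{-1/2}$.

A *plan* is a deterministic policy. With $J_\epsilon$ the discounted performative value, the loss in round $t$ is
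$$\mathrm{reg}_t=(1-\gamma)\big[\max_\pi J_\epsilon(\pi)-J_\epsilon(\pi_t)\big],$$
where the maximum includes stochastic policies. Expectations are over $\Phi$, $\epsilon$ and the noise.

**Observation model.** Deploying a plan $\pi$ returns
$$\mathsf B_\pi D_{g(\pi)}\epsilon+\xi,\qquad \xi\sim\mathcal N(0,I),$$
where $D_g=\mathrm{diag}(g)$ and $\mathsf B_\pi$ is a known deterministic matrix. The Fisher information is $D_gM(\pi)D_g$, with $M(\pi)=\mathsf B_\pi^\top\mathsf B_\pi$.

Our main example is *on-policy queries*. The tilt is observed with noise variance $\sigma^2$ at the $n$ pairs that the plan plays, so $\operatorname{rank}M(\pi)\le n(n-1)$. Model (Q) of Anonymous (2026) is another example, as is the Gaussian experiment with the Fisher information of a trajectory at $\epsilon=0$.

Rewards may also be observed, with Gaussian noise of any level. By (1) they amount to one scalar measurement of $\langle g(\pi),\epsilon\rangle$ per round.

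**Learners.** A learner chooses the plan $\pi_t$ from $\Phi$, the earlier data and its own randomness. Let $\hat\epsilon_t$ maximize the log-likelihood of the data before round $t$ minus $\frac12\|\epsilon\|^2$. This ridge estimate is the posterior mean. CE deploys a plan maximizing $J_{\hat\epsilon_t}$, with ties broken arbitrarily.

**Assumptions.** Put $\bar J(\pi)=(1-\gamma)J_0(\pi)$, and for $\zeta\sim\mathcal N(0,I_n)$ define
$$V(h)=\max_\pi\big[\bar J(\pi)+\langle h,d_\pi\rangle\big],\qquad \mathcal V(\theta)=\mathbb E\,V(\theta\zeta).$$
Thus $V(h)$ is the optimal value of the base MDP with extra state rewards $h$, and a plan attains it. Let $\delta_n=\sqrt{\log n/n}$. We assume $p\ge n^2$ and, for some $K,\psi\ge1$ with $|A|\le K$:

- **(A1)** *Occupancies are spread out:* $\|x_\pi\|\le K$ for all $\pi$.
- **(A2)** *Actions matter:* $\mathcal V(\theta)\ge\mathcal V(0)+\theta^2/K-K\delta_n$ for $\theta\in[0,1]$.
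- **(A3)** *Each effect is visible in isolation:* for every plan, $K^{-1}\le M(\pi)_{jj}\le K$ for all $j$, and $\|M(\pi)\|\le\psi$.
- **(A4)** *The response affects value mainly through rewards:* $\|r_0\|_\infty\min\{1,\bar b/(1-\gamma)\}\le K\delta_n$. Here $\bar b$ is the expectation of the largest absolute exponent in (1), over all policies and transitions.

Constants $c,C$ depend only on $K$.

Condition (A3) excludes a planted parameter that only an unplayed action reveals, but it permits blindness by dimension count. Since $\operatorname{tr}M(\pi)\ge p/K$, the number $\psi$ is at least of order $p/\operatorname{rank}M(\pi)$. Condition (A4) holds for tilts of any strength when $r_0=0$, and for any base reward when the tilt is weak enough. A toroidal grid-world with random restarts satisfies (A1) and (A2), with zero base rewards or, with high probability, Gaussian ones (Appendix B.7).

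## 3 INFORMATION ALONG THE RETRAINING PATH

The blind subspace of a plan is
$$\mathcal N(\pi)=\{v:\ \mathsf B_\pi D_{g(\pi)}v=0,\ \langle g(\pi),v\rangle=0\}.$$
Judged one plan at a time, the problem looks hopeless.

**Proposition 1** (Every plan fails the test)**.** *Under on-policy queries, almost surely every plan has $\dim\mathcal N(\pi)\ge p-n^2+n-1$ and $\Phi^\top\mathcal N(\pi)=x_\pi^\perp$. If $r_0=0$ and $d_\pi$ is any vertex of the occupancy polytope, including the worst one, then $d_\pi$ is the unique optimal occupancy for some parameter in $\epsilon+\mathcal N(\pi)$.*

The factor $D_{g(\pi)}$ gives different plans different blind subspaces, even when they play mostly the same pairs. We need to measure what a sequence of plans reveals.

**The information clock.** For a *fixed* history $\omega=(\pi_1,\pi_2,\dots)$, write $x_t=x_{\pi_t}$ and
$$X_t=\mathsf B_{\pi_t}D_{\Phi x_t},\qquad \Sigma_t=\Big(I+\sum_{i<t}X_i^\top X_i\Big)^{-1},\qquad v_t(\omega)=\frac1p\,\mathbb E_\Phi\operatorname{tr}\Sigma_t .$$
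The clock is $u_t=1-v_t$. Its increments $\Delta_t=u_{t+1}-u_t$ are deterministic functions of $\pi_1,\dots,\pi_t$. For an adaptive learner we evaluate these same functions at its realized history.

The reward response in (1) equals $\langle h,d_\pi\rangle$, where $h=\Phi^\top\epsilon/\sqrt p$ has norm about $\sqrt n$. Its estimate is $h_t=\Phi^\top\hat\epsilon_t/\sqrt p$. For a horizon $T$, put
$$\alpha_t=(\sqrt{\Delta_1},\dots,\sqrt{\Delta_{t-1}},0,\dots,0)\in\mathbb R^T,\qquad\text{so that }\|\alpha_t\|^2=u_t.$$

**Theorem 1** (Estimates are Brownian in the clock)**.** *For any learner and any $T\le n$, there is a standard Gaussian matrix $Z\in\mathbb R^{n\times T}$, independent of $\pi_1$, such that*
$$\mathbb E\max_{t\le T}\|h_t-Z\alpha_t\|^2\le C\psi^2T^4 .$$
*Moreover, $\frac1p\mathbb E\|\hat\epsilon_T-\epsilon\|^2\le\mathbb Ev_T+C\sqrt{T/n}$.*

**Histories that cannot settle.** Call a history *restless up to $T$* if, for all $1\le s<t\le T$, some $f\in\mathbb R^n$ with $\|f\|\le1$ satisfies
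$$\langle x_t,f\rangle^2\ge\frac{u_t-u_s}{(12K)^2},\qquad\sum_{i\le t}\langle x_i,f\rangle^2\le36\,(t-s)\,\langle x_t,f\rangle^2 .\tag{2}$$
In words, what was learned since round $s$ has displaced the plan, in a direction that earlier plans barely used. The condition asks for little movement when little has been learned, so it appears compatible with a clock that stalls. The next theorem shows that it is not.

**Theorem 2** (Restless histories identify the response)**.** *If a history is restless up to $T$, then $v_T\le C\sqrt{\psi/T}\,\log^2(e\psi T)$.*

Sampling noise alone advances the clock by at least $c(\psi t)^{-2}$ in round $t$. Under (2), progress over one block of rounds produces twice as much progress over the next. This continues until the remaining uncertainty is too small to sustain the doubling.

## 4 WHAT FAILING THE TEST COSTS IN A LARGE SYSTEM

A planner over finitely many plans is locally constant, which is why traps exist. In high dimension, however, a random low-dimensional projection of a convex body is nearly a ball (Milman, 1971). By Theorem 1 the planner is only asked about such a projection, and on a ball the optimum turns whenever the objective does.

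**Theorem 3** (Retraining is restless)**.** *For $T\le n$, the history of CE is restless up to $T$ with probability at least $1-C\psi^4T^5\delta_n$.*

Our main result follows. It holds at every horizon and does not assume that the plans converge.

**Theorem 4** (Retraining escapes)**.** *Under (A1)–(A4), for every $t\ge1$, CE satisfies*
$$\mathbb E\,\mathrm{reg}_t+\frac1p\,\mathbb E\|\hat\epsilon_t-\epsilon\|^2\ \le\ C\sqrt{\frac\psi t}\,\log^2(e\psi t)+C\psi\,n^{-1/22}\log^2n .$$
*Its expected cumulative regret over $T$ rounds is therefore at most*
$$C\sqrt{\psi T}\log^2(e\psi T)+CT\psi\,n^{-1/22}\log^2n.$$

**Corollary 1** (Random shapes)**.** *Fix a signal level $\varsigma>0$, and take base MDPs with $r_0=0$ that satisfy (A1) and (A2) as $n\to\infty$. Draw each $B_j(s,a,\cdot)$ independently as $p^{-1/2}$ times a standard Gaussian on $\mathbf 1^\perp$. Use on-policy queries with $\sigma^2=n^2/(\varsigma p)$, and let $n^2\le p\le n^{2+1/23}$.*

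*With probability tending to one over $B$, Theorem 4 applies with $\psi=O(p/n^2)$, and*
$$\limsup_{t\to\infty}\mathbb E\,\mathrm{reg}_t\longrightarrow0\quad\text{as }n\to\infty .$$

At the upper end of this range each plan sees at most a fraction $n^{-1/23}$ of the parameter directions. Once $p>n^2|A|$, even observing every pair leaves each plan with a blind subspace, so the covers used by minimal probing (Anonymous, 2026) do not exist. The missing information comes from the movement of the trigger. If the tilt had a fixed trigger, the transition data of all plans together would reveal at most $n^2|A|$ directions.

Theorem 4 is consistent with the known lower bounds. At fixed $n$ a learner may be trapped, and its information along a blind direction may stay bounded. The theorem bounds the expected cost of such events by its second term.

**Proposition 2** (No learner is much faster)**.** *Under on-policy queries, every learner that deploys plans has $\mathbb E\,\mathrm{reg}_t\ge1/(2K)-C\psi^3\delta_n$ for all $t\le p/(4n^2)$.*

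In the setting of Corollary 1, small constant loss therefore requires $\Omega(\psi)$ deployments, and CE attains it after $O(\psi\log^4(e\psi))$.

## 5 DISCUSSION AND FUTURE WORK

Blindness has two sources. A parameter may be visible only at an abandoned action, or there may be more parameters than one plan can measure. The blind-subspace test flags both. In the models studied here, the second kind repairs itself.

The result is an average over Gaussian triggers and strengths, with the ridge penalty matched to the prior. It does not cover the exact multinomial likelihood, pair-specific reward responses, or a strong tilt together with large base rewards. It is asymptotic in $|S|$, so it suggests a reason for the six-state experiments of Anonymous (2026) without proving anything about them. We have not optimized the exponent $1/22$. A natural open question is whether escape persists until $p$ is of order $|S|^3$, the dimension of a completely unknown linear response.

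# A Related work

**Incomplete learning.** Certainty equivalence can converge to a wrong decision in Markov chains (Borkar and Varaiya, 1979) and in regression-based control (Lai and Robbins, 1982; Keskin and Zeevi, 2018). The closest works are Anonymous (2026), whose model and test we use, and Slivkins et al. (2025). The latter bound the probability of failure from below and note that their bound can be very small. We bound the expected cost of failure from above, in models where self-confirming alternatives are everywhere.

**When greedy learning succeeds.** Known guarantees for bandits draw on fresh random contexts (Kannan et al., 2018; Bastani et al., 2021), optimal actions that span the parameter space (Hao et al., 2020), or many near-optimal arms (Bayati et al., 2020). Here the design is drawn once, no plan is identifying, and a plan chosen without data has constant loss. In linear control, Liu (2026b) obtains logarithmic regret when invisible directions leave the optimal gain unchanged, the opposite of the situation in Proposition 1. Liu (2026a) proves consistency of a minimum-variance regulator without reference excitation. Schaul et al. (2022) observed that the greedy policy in deep RL changes rapidly and proposed that this supplies exploration. Theorems 2 and 3 prove an effect of that kind.

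**Techniques.** Treating least squares as a posterior mean is the Bayesian embedding of adaptive control (Kumar, 1990). Lemma 4 follows Milman's (1971) proof of Dvoretzky's theorem. Lemma 2(b) is the usual log-determinant potential (Abbasi-Yadkori et al., 2011), and leaving out one column is standard in random matrix theory.

# B Proofs

We use Gaussian concentration, the Bernstein and McDiarmid inequalities, and standard bounds on nets and Gaussian operator norms (Vershynin, 2018). We also use Anderson's (1955) inequality: if $Y$ is a centred Gaussian vector and $\mathcal C$ is symmetric and convex, then $\Pr(Y+y\in\mathcal C)\le\Pr(Y\in\mathcal C)$ for every $y$.

### B.1 Supporting lemmas

By (A1), $V$ is convex and $K/\sqrt n$-Lipschitz. Hence $\mathcal V$ is convex, even and $K$-Lipschitz, and it is nondecreasing on $[0,\infty)$. Given $\epsilon$, the vector $h$ has the law of $\|\epsilon\|\zeta/\sqrt p$. Therefore
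$$|\mathbb EV(h)-\mathcal V(1)|\le C/\sqrt p\le C\delta_n.\tag{3}$$

Let $\mathcal F_t$ be generated by $\Phi$, the learner's randomness and the data before round $t$. Put
$$\mathrm{gap}_t=V(h_t)-\bar J(\pi_t)-\langle h_t,d_{\pi_t}\rangle\ge0.$$

**Lemma 1** (Value)**.** *For every learner,*
$$\big|\mathbb E\,\mathrm{reg}_t-\mathbb E[V(h)-V(h_t)+\mathrm{gap}_t]\big|\le C\delta_n.$$
*For CE, $\mathbb E\,\mathrm{gap}_t\le C\delta_n$.*

*Proof.* For a parameter $\epsilon'$, let $b(\epsilon')$ be the largest absolute exponent in (1), and let
$$e(\epsilon')=\sup_\pi\big|(1-\gamma)J_{\epsilon'}(\pi)-\bar J(\pi)-\langle\Phi^\top\epsilon'/\sqrt p,\,d_\pi\rangle\big|.$$
This is the effect of the tilt on the value of $r_0$. A tilt bounded by $b$ moves a distribution by at most $b$ in $\ell_1$. The simulation identity therefore gives
$$e(\epsilon')\le2\|r_0\|_\infty\min\{1,\,b(\epsilon')/(1-\gamma)\}.$$
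The function $b$ is convex and $\hat\epsilon_t=\mathbb E[\epsilon\mid\mathcal F_t]$, so $\mathbb Eb(\hat\epsilon_t)\le\bar b$. By (A4), both $\mathbb Ee(\epsilon)$ and $\mathbb Ee(\hat\epsilon_t)$ are at most $2K\delta_n$.

The first claim now follows from $\mathbb E\langle h,d_{\pi_t}\rangle=\mathbb E\langle h_t,d_{\pi_t}\rangle$. For CE, $\mathrm{gap}_t\le2e(\hat\epsilon_t)$. □

The next two lemmas concern a fixed history, so only $\Phi$ is random. Define
$$\Lambda_t=X_t\Sigma_tX_t^\top,\qquad\iota_t=\frac1p\mathbb E\log\det(I+\Lambda_t),\qquad F_t(\nu)=\frac1p\sum_j\Pr\big((\Sigma_t)_{jj}\ge\nu\big).$$
For a coordinate $j$, let $Y_i$ be $X_i$ without column $j$, and let $\Sigma'_t=(I+\sum_{i<t}Y_i^\top Y_i)^{-1}$. These matrices do not depend on row $j$ of $\Phi$. Padding $\Sigma_t'$ with zeros, block inversion gives
$$\Sigma_t=\Sigma'_t+\frac{\Sigma_te_je_j^\top\Sigma_t}{(\Sigma_t)_{jj}} .\tag{4}$$

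**Lemma 2** (The clock)**.** *For every fixed history:*

*(a) $\Delta_t\ge c(\psi t)^{-2}$.*

*(b) $\sum_{i\le t}\iota_i\le\log(1+K^3t)$.*

*(c) $\Pr(|\operatorname{tr}\Sigma_t/p-v_t|>s)\le2e^{-2ps^2}$.*

*Proof.* (a) We have $\Sigma_t-\Sigma_{t+1}=\Sigma_{t+1}X_t^\top(I+\Lambda_t)X_t\Sigma_{t+1}$, so $p\Delta_t\ge\mathbb E\|X_t\Sigma_{t+1}\|_F^2$.

Let $g=\Phi x_t$ and $G=\mathsf B_{\pi_t}D_{\operatorname{sign}g}$. Since $\|G\|^2\le\psi$,
$$\sum_j|g_j|M(\pi_t)_{jj}=\operatorname{tr}(X_tG^\top)\le\sqrt\psi\,\|X_t\Sigma_{t+1}\|_F\,\|\Sigma_{t+1}^{-1}\|_F .$$
The left side has mean at least $p/(2K)$, because $\|x_t\|\ge1$. Also
$$\mathbb E\|X_i^\top X_i\|_F^2\le3K^4\|M(\pi_i)\|_F^2\le3K^5\psi p,$$
so $\mathbb E\|\Sigma_{t+1}^{-1}\|_F^2\le C\psi pt^2$. Cauchy–Schwarz gives (a).

(b) The sum telescopes to $\frac1p\mathbb E\log\det\Sigma_{t+1}^{-1}$. Apply Jensen's inequality with $\mathbb E\|X_i\|_F^2\le K^3p$.

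(c) The last term of (4) has trace in $[0,1]$, since $\Sigma_t^2\preceq\Sigma_t$. Changing one row of $\Phi$ therefore changes $\operatorname{tr}\Sigma_t$ by at most one. Apply McDiarmid's inequality. □

**Lemma 3** (A displaced plan advances the clock)**.** *Fix a history, $\nu\in(0,1]$, $R\ge1$ and $f$ with $\|f\|\le1$. Put $a=\langle x_t,f\rangle$. Suppose that $\sum_{i\le t}\langle x_i,f\rangle^2\le Ra^2$ and $KRa^2\le1/\nu$. Then*
$$\Delta_t\ge\frac{\nu^2a^2}{384K}\Big(F_{t+1}(\nu)-16K^3R\,\psi\,\iota_t\Big).$$

*Proof.* We may take $a\ge0$. Fix $j$, write $\phi$ for row $j$ of $\Phi$, and condition on the other rows. Let $b_i$ be column $j$ of $\mathsf B_{\pi_i}$, so that $K^{-1}\le\|b_i\|^2\le K$. The Schur complement formula gives $1/(\Sigma_t)_{jj}=1+q_t(\phi)$, where
$$q_t(\phi)=\min_w\Big\{\|w\|^2+\sum_{i<t}\big\|\langle\phi,x_i\rangle b_i-Y_iw\big\|^2\Big\}.$$
Both $q_t$ and $q:=q_{t+1}-q_t$ are positive semidefinite quadratic forms. Taking $w=0$ shows that $q_{t+1}(f)\le KRa^2\le1/\nu$.

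*Few coordinates are masked by the others.* Let $\Lambda'=Y_t\Sigma'_tY_t^\top$ and
$$\lambda_j=b_t^\top\Lambda'(I+\Lambda')^{-1}b_t.$$
Call $j$ *clear* if $\lambda_j\le1/(16K^3R)$. This event does not involve $\phi$.

By (4), $\Lambda'\preceq\Lambda_t$, and the map $\Lambda\mapsto\Lambda(I+\Lambda)^{-1}$ is operator monotone. Hence
$$\sum_j\lambda_j\le\operatorname{tr}\big(\mathsf B_{\pi_t}^\top\Lambda_t(I+\Lambda_t)^{-1}\mathsf B_{\pi_t}\big)\le\psi\log\det(I+\Lambda_t).$$
Markov's inequality gives
$$\frac1p\sum_j\Pr(j\text{ is not clear})\le16K^3R\,\psi\,\iota_t.\tag{5}$$

*A clear coordinate gains precision along $f$.* Let $w^*$ attain $q_t(f)$. The objective being minimized equals $q_t(f)+\|w-w^*\|^2_{\Sigma_t'^{-1}}$. Evaluating it at $w=0$ gives $\|w^*\|^2_{\Sigma_t'^{-1}}\le KRa^2$. Adding the term of round $t$ and minimizing again gives
$$q(f)=\|ab_t-Y_tw^*\|^2_{(I+\Lambda')^{-1}} .$$
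Now $b_t^\top(I+\Lambda')^{-1}b_t=\|b_t\|^2-\lambda_j$, and
$$|b_t^\top(I+\Lambda')^{-1}Y_tw^*|\le\big(b_t^\top\Lambda'(I+\Lambda')^{-2}b_t\big)^{1/2}\|w^*\|_{\Sigma_t'^{-1}}\le a\sqrt{\lambda_jKR}.$$
For clear $j$, Cauchy–Schwarz in the inner product $(I+\Lambda')^{-1}$ yields
$$\|b_t\|\sqrt{q(f)}\ge a\big(\|b_t\|^2-\lambda_j-\sqrt{\lambda_jKR}\big)\ge a\|b_t\|^2/2.$$
Thus $q(f)\ge a^2/(4K)$.

*From precision to variance.* Write $\phi=\phi'+zf$, with independent $\phi'\sim\mathcal N(0,I-ff^\top)$ and $z\sim\mathcal N(0,1)$.

Suppose that $1+q_{t+1}(\phi')\le1/\nu$ and $|z|\le1$. The triangle inequality gives $1+q_{t+1}(\phi)\le4/\nu$, so
$$(\Sigma_t-\Sigma_{t+1})_{jj}=\frac{q(\phi)}{(1+q_t(\phi))(1+q_{t+1}(\phi))}\ge\frac{\nu^2}{16}\,q(\phi'+zf).$$
By the symmetry of $z$,
$$\mathbb E_z\big[q(\phi'+zf)\mathbf 1_{|z|\le1}\big]\ge q(f)\,\mathbb E\big[z^2\mathbf 1_{|z|\le1}\big]\ge q(f)/6.$$
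By Anderson's inequality, the conditional probability that $1+q_{t+1}(\phi')\le1/\nu$ is at least that of $1+q_{t+1}(\phi)\le1/\nu$. The latter event is $(\Sigma_{t+1})_{jj}\ge\nu$.

Since $(\Sigma_t-\Sigma_{t+1})_{jj}$ is always nonnegative, we conclude that
$$\mathbb E(\Sigma_t-\Sigma_{t+1})_{jj}\ge\frac{\nu^2a^2}{384K}\Pr\big((\Sigma_{t+1})_{jj}\ge\nu,\ j\text{ is clear}\big).$$
Average over $j$ and use (5). □

**Lemma 4** (Roundness)**.** *For a standard Gaussian $Z\in\mathbb R^{n\times T}$ with $T\le n$, the variable*
$$\eta_0=\sup_{\|\alpha\|\le1}|V(Z\alpha)-\mathcal V(\|\alpha\|)|$$
*satisfies $\mathbb E\eta_0\le C\sqrt T\delta_n$.*

*Proof.* For fixed $\alpha$, the variable $V(Z\alpha)$ has mean $\mathcal V(\|\alpha\|)$ and is sub-Gaussian with variance proxy $K^2/n$. The unit ball has an $n^{-1/2}$-net of size $(3\sqrt n)^T$, on which the expected maximum deviation is at most $C\sqrt T\delta_n$. Leaving the net adds at most $K(1+\|Z\|/\sqrt n)/\sqrt n$, and $\mathbb E\|Z\|\le2\sqrt n$. □

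### B.2 Proof of Proposition 1

The subspace $\mathcal N(\pi)$ is cut out by at most $n(n-1)+1$ equations. This gives the dimension bound, which is at least $n-1$.

The subspace depends on $\Phi$ only through $\Phi x_\pi$, and $\langle\Phi^\top v,x_\pi\rangle=0$ for $v\in\mathcal N(\pi)$. The restriction of $\Phi$ to $x_\pi^\perp$ is independent of $\Phi x_\pi$. Conditionally on $\Phi x_\pi$, the map $\Phi^\top:\mathcal N(\pi)\to x_\pi^\perp$ is therefore a standard Gaussian matrix with $n-1$ rows and at least as many columns. It is almost surely onto, simultaneously for the finitely many plans.

If $r_0=0$, then $(1-\gamma)J_\epsilon(\pi)=\langle h,d_\pi\rangle$. Choose $h'$ exposing the vertex $d_\pi$. Add a multiple of $\mathbf 1$ to $h'$ so that $h'-h\perp d_\pi$, which shifts all values equally. Then $h'=\Phi^\top(\epsilon+v)/\sqrt p$ for some $v\in\mathcal N(\pi)$. □

### B.3 Proof of Theorem 1

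Let $\tilde\Sigma_t$ be the posterior covariance, which also accounts for the reward measurements. Then $0\preceq\tilde\Sigma_t\preceq\Sigma_t\preceq I$. The difference $\Sigma_t-\tilde\Sigma_t$ has rank at most $t-1$, so its trace lies in $[0,t-1]$.

Given $\mathcal F_t$, the increment $h_{t+1}-h_t$ is centred Gaussian with covariance
$$\Gamma_t=\Phi^\top(\tilde\Sigma_t-\tilde\Sigma_{t+1})\Phi/p .$$
After enlarging the probability space, we can write it as $\Gamma_t^{1/2}\zeta_t$, with $\zeta_t$ standard Gaussian and independent of the past. Let $Z$ have columns $\zeta_1,\dots,\zeta_T$.

*Isotropy for a fixed history.* Let $\Pi$ project onto the orthogonal complement of $x_1,\dots,x_t$. The matrices $\tilde\Sigma_t$ and $\tilde\Sigma_{t+1}$ depend on $\Phi$ only through $\Phi x_1,\dots,\Phi x_t$. For a unit vector $z$ in the range of $\Pi$, the Gaussian vector $\Phi z$ is independent of them. Bernstein's inequality gives
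$$\Pr\Big(\big|z^\top\Gamma_tz-\operatorname{tr}(\tilde\Sigma_t-\tilde\Sigma_{t+1})/p\big|>s\Big)\le2e^{-cp\min(s,s^2)} .$$
By Lemma 2(c), the normalized trace differs from $\Delta_t$ by at most $T/p$ plus a variable with the same kind of tail.

*All histories at once.* Take a union bound over $t\le T$, the $|A|^{nT}$ histories, and a $\frac14$-net of at most $9^n$ vectors $z$ for each. The logarithm of the number of events is at most $CnT\le Cp$. Hence
$$\mathbb E\max_{\omega,t}\|\Pi(\Gamma_t-\Delta_tI)\Pi\|^2\le CnT/p\le CT/n .$$
The same argument gives $\mathbb E\max_\omega|\operatorname{tr}\Sigma_T/p-v_T|\le C\sqrt{T/n}$. Since $\mathbb E\|\hat\epsilon_T-\epsilon\|^2=\mathbb E\operatorname{tr}\tilde\Sigma_T$, this proves the second claim of the theorem.

*The realized history.* The projection $I-\Pi$ has rank at most $T$, and $\|\Gamma_t\|\le\|\Phi\|^2/p$. Therefore
$$\mathbb E\|\Gamma_t-\Delta_tI\|_F^2\le n\cdot\frac{CT}n+2T\,\mathbb E\big(1+\|\Phi\|^2/p\big)^2\le CT .$$
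Comparing eigenvalues and using Lemma 2(a),
$$\mathbb E\|\Gamma_t^{1/2}-\sqrt{\Delta_t}\,I\|_F^2\le\mathbb E\big[\|\Gamma_t-\Delta_tI\|_F^2/\Delta_t\big]\le C\psi^2T^3.$$
Finally, $h_t-Z\alpha_t=\sum_{i<t}(\Gamma_i^{1/2}-\sqrt{\Delta_i}\,I)\zeta_i$ is a martingale, because $\Delta_i$ is $\mathcal F_i$-measurable. Doob's inequality completes the proof. □

Theorem 1 and Lemma 4 imply that every learner satisfies
$$\mathbb E\big|V(h_T)-\mathcal V(\sqrt{u_T})\big|\le C\psi T^2\delta_n\qquad(T\le n).\tag{6}$$

### B.4 Proof of Theorem 2

The history is fixed throughout. Let $2t\le T$, and put $L=\log(e\psi t)$ and $v=v_{2t}$. We show that
$$v_{2t}^3\le C\psi L^4\,v_t/t .\tag{7}$$
This is immediate if $v<t^{-1/2}$, so assume $v\ge t^{-1/2}$.

*Choosing a level.* We have $v=\int_0^1F_{2t}(\nu)\,d\nu$, so the integral over $[v/2,1]$ is at least $v/2$. Hence some $\nu\in[v/2,1]$ satisfies
$$\mu:=\nu F\ge\frac{v}{2\log(2/v)}\ge\frac v{2L},\qquad\text{where }F=F_{2t}(\nu).$$
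Since $\Sigma_i$ decreases with $i$, we have $F_{i+1}(\nu)\ge F$ for all $i<2t$.

*Doubling.* Cut the rounds in $[t,2t)$ into $N=\lfloor t/\ell\rfloor$ consecutive blocks $I_k$ of length $\ell$, chosen below, and discard the remainder. Put $D_k=\sum_{i\in I_k}\Delta_i$.

For $i\in I_{k+1}$, apply (2) to the pair $(s,i)$, where $s$ is the first round of $I_k$. Here $u_i-u_s\ge D_k$ and $i-s\le2\ell$. After shrinking the resulting vector $f$, Lemma 3 applies in round $i$ with
$$R=72\ell,\qquad a^2=\min\Big\{\frac{D_k}{(12K)^2},\ \frac1{72K\ell\nu}\Big\}.$$
These values are the same for all $i\in I_{k+1}$. Summing over the block gives
$$D_{k+1}\ge\frac{\ell\nu^2a^2}{384K}\Big(F-C\psi\sum_{i\in I_{k+1}}\iota_i\Big).$$
Call a block *quiet* if its subtracted term is at most $F/2$. If $I_{k+1}$ is quiet, then
$$D_{k+1}\ge c_1\ell\nu\mu\min\{D_k,\ 1/(\ell\nu)\},$$
with $c_1\le1$ depending only on $K$. Choose $\ell=\lceil2/(c_1\nu\mu)\rceil$. Then
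$$D_{k+1}\ge\min\{2D_k,\ c_1\mu\}\quad\text{whenever }I_{k+1}\text{ is quiet}.\tag{8}$$

*There is a long quiet run.* By Lemma 2(b), at most $N_0=C\psi L/F$ blocks are not quiet, where we may assume $N_0\ge1$. Let $N_1$ be the length of the longest run of consecutive quiet blocks. Then
$$N_1+1\ge\frac{N+1}{N_0+1}\ge\frac t{2\ell N_0}\ge\frac{c\,t\mu^2}{\psi L}\ge\frac{c\,tv^2}{\psi L^3}.$$

*A quiet run cannot be too long.* By Lemma 2(a), the first block of the run has $D_k\ge c(\psi t)^{-2}$. By (8), every block of the run after the first $CL$ has $D_k\ge c_1\mu$. The increments from round $t$ onward sum to at most $v_t$. Since $v_t\ge v$,
$$N_1+1\le CL+\frac{v_t}{c_1\mu}\le\frac{CL\,v_t}v .$$
The two bounds on $N_1$ give (7).

*Induction.* Suppose that $v_t\le C'\sqrt{\psi/t}\,L^2$, which holds at $t=1$ for $C'\ge1$. Then (7) gives
$$v_{2t}^3\le2^{3/2}CC'\big(\sqrt{\psi/(2t)}\,L^2\big)^3.$$
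The bound therefore passes to $2t$ provided $C'^2\ge2^{3/2}C$. It holds at all powers of two up to $T$, and monotonicity of $v_t$ finishes the proof. □

### B.5 Proof of Theorem 3

Take $Z$ from Theorem 1. Put $\theta_t=\sqrt{u_t}$ and $y_t=Z^\top d_{\pi_t}$, and define
$$\eta=\eta_0+\max_{t\le T}\Big(\mathrm{gap}_t+\frac{2K}{\sqrt n}\|h_t-Z\alpha_t\|\Big)+\|y_1\|+K\delta_n .$$
Since $Z$ is independent of $\pi_1$, we have $\mathbb E\|y_1\|\le K\sqrt{T/n}$. Together with Lemmas 1 and 4 and Theorem 1, this gives $\mathbb E\eta\le C\psi T^2\delta_n$.

Fix a small $c_0>0$ depending only on $K$. By Markov's inequality and $\Pr(\|Z\|>3\sqrt n)\le e^{-n/2}$, the event
$$\eta\le c_0(\psi T)^{-3},\qquad\|Z\|\le3\sqrt n$$
has probability at least $1-C\psi^4T^5\delta_n$. We show that it implies (2).

On this event $\|y_i\|\le3K$. For all $i\le T$ and $\theta\in[0,1]$,
$$\bar J(\pi_i)+\theta\|y_i\|\le\mathcal V(\theta)+\eta,\qquad\bar J(\pi_i)+\langle y_i,\alpha_i\rangle\ge\mathcal V(\theta_i)-\eta .\tag{9}$$
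The first inequality takes $\alpha$ of length $\theta$ along $y_i$ in the definition of $\eta_0$. The second is the near-optimality of $\pi_i$.

Lemma 2(a) gives $\theta_i\ge c/\psi$ for $i\ge2$, and $\theta_t-\theta_i\ge c(\psi T)^{-2}$ for $i<t$. We draw three consequences of (9).

*Direction.* Taking $\theta=\theta_i$ gives $\theta_i\|y_i\|-\langle y_i,\alpha_i\rangle\le2\eta$. Hence, for $i\ge2$,
$$\Big\|y_i-\frac{\|y_i\|}{\theta_i}\alpha_i\Big\|^2=\frac{2\|y_i\|}{\theta_i}\big(\theta_i\|y_i\|-\langle y_i,\alpha_i\rangle\big)\le C\psi\eta .$$

*Length.* Since $\bar J(\pi_t)\le\mathcal V(0)$, condition (A2) gives $\theta_t\|y_t\|\ge\theta_t^2/K-2\eta$. For small $c_0$ it follows that $\|y_t\|\ge\theta_t/(2K)$ for $t\ge2$.

*Monotonicity.* For any $i$ and $t$, (9) gives
$$\bar J(\pi_i)+\theta_t\|y_i\|\le\bar J(\pi_t)+\theta_t\|y_t\|+2\eta.$$
Adding the same inequality with $i$ and $t$ exchanged yields $(\theta_t-\theta_i)(\|y_i\|-\|y_t\|)\le4\eta$. For $i<t$ and small $c_0$, therefore,
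$$\|y_i\|\le\|y_t\|+C(\psi T)^2\eta\le2\|y_t\|.$$

*The test vector.* Fix $s<t$, and let $e=(\alpha_t-\alpha_s)/\sqrt{u_t-u_s}$, a unit vector. Set $m_i=0$ for $i\le s$, and
$$m_i=\frac{\|y_i\|\,(u_i-u_s)}{\sqrt{u_i}\,\sqrt{u_t-u_s}}\qquad(s<i\le t).$$
The direction bound and $\|y_1\|\le\eta$ give $|\langle y_i,e\rangle-m_i|^2\le C\psi\eta$ for all $i\le t$. The length bound gives
$$m_t\ge\frac{\sqrt{u_t-u_s}}{2K}\ge\frac c{\psi T}.$$
The function $u\mapsto(u-u_s)/\sqrt u$ is increasing, so monotonicity gives $m_i\le2m_t$.

For small $c_0$, the squared errors sum to at most $CT\psi\eta\le m_t^2/4$. Consequently
$$\langle y_t,e\rangle\ge m_t/2,\qquad\sum_{i\le t}\langle y_i,e\rangle^2\le9(t-s)m_t^2 .$$
Let $f=Ze/(3\sqrt n)$. Then $\|f\|\le1$ and $\langle x_i,f\rangle=\langle y_i,e\rangle/3$, so $f$ satisfies (2). □

### B.6 Proofs of Theorem 4 and Proposition 2

*Theorem 4.* Theorem 2 is a deterministic implication about histories, so it applies to the realized history of CE. With Theorem 3 and $v_T\le1$, it gives, for $T\le n$,
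$$\mathbb Ev_T\le C\sqrt{\psi/T}\,\log^2(e\psi T)+C\psi^4T^5\delta_n.\tag{10}$$
Define
$$E_t=\mathbb E[V(h)-V(h_t)]+\frac1p\mathbb E\|\hat\epsilon_t-\epsilon\|^2.$$
We have $\mathcal V(1)-\mathcal V(\sqrt{u_T})\le Kv_T$. By (3), (6) and Theorem 1, the bound (10) also holds for $E_T$, with a larger $C$.

The sequence $E_t$ is nonincreasing, because $\hat\epsilon_t$ and $h_t$ are martingales and $V$ is convex. Also $E_1\le C$, so there is nothing to prove if $\psi>n^{1/11}$.

Otherwise put $T_0=\lfloor n^{1/11}/\psi\rfloor$ and use $E_t\le E_T$ with $T=\min\{t,T_0\}$. The second term of (10) is at most $Cn^{-1/22}\sqrt{\log n}$. When $T=T_0$, the first term is at most $C\psi n^{-1/22}\log^2n$. Lemma 1 converts the bound on $E_t$ into the claim. □

*Proposition 2.* Since $p/K\le\operatorname{tr}M(\pi)\le\psi n^2$, we have $t\le K\psi$. We may assume $t\le n$, as otherwise the bound is trivial for large $C$.

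The matrix $I-\Sigma_t$ has rank at most $tn^2\le p/4$, so $u_t\le1/4$ for every history. Lemma 1, (3) and (6) give
$$\mathbb E\,\mathrm{reg}_t\ge\mathcal V(1)-\mathcal V(1/2)-C\psi^3\delta_n .$$
By convexity and (A2),
$$\mathcal V(1)-\mathcal V(1/2)\ge\tfrac12\big(\mathcal V(1)-\mathcal V(0)\big)\ge1/(2K)-K\delta_n.\qquad\square$$

### B.7 Proof of Corollary 1, and the grid-world example

Each $p\|B_j(s,a,\cdot)\|^2$ is $\chi^2_{n-1}$. With probability tending to one, all $pn|A|$ of these variables lie in $[n/2,2n]$. Then $\varsigma/2\le M(\pi)_{jj}\le2\varsigma$ for every plan.

In an orthonormal basis of $\mathbf 1^\perp$, the stack of all the shapes is $p^{-1/2}$ times a standard Gaussian matrix with $p$ columns and at most $n^2|A|$ rows. With probability tending to one, its norm is at most $2+\sqrt{|A|}$. Hence
$$\|M(\pi)\|\le(2+\sqrt{|A|})^2\,\varsigma\,p/n^2\quad\text{for every plan}.$$
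So (A3) holds, after enlarging $K$ in terms of $\varsigma$. Condition (A4) holds because $r_0=0$. Finally, $\psi n^{-1/22}\log^2n\to0$ in the stated range of $p$. □

*Grid-world.* Take a two-dimensional torus with even side length, four moves and a uniform initial state. At each step, restart from a uniform state with probability $\beta\in(0,1)$.

The state at step $k$ lies within distance $k$ of the most recent uniform draw. Hence
$$n\,d_\pi(s)\le(1-\gamma)\sum_k\gamma^k(2k+1)^2,$$
which gives (A1).

For (A2), let $w=\mathbb E\max_\pi\langle\zeta,d_\pi\rangle$. Tile the torus by $2\times2$ squares, and let each state move to whichever of its two neighbours in the tile has the larger $\zeta$. After a move, the expected reward is the mean of the larger of two independent standard Gaussians, which exceeds $1/2$. After a uniform draw it is zero. Thus $w\ge\gamma(1-\beta)/2$.

If $r_0=0$, then $\mathcal V(\theta)=w\theta$, and (A2) follows. If $r_0$ consists of independent standard Gaussian state rewards, then $\mathcal V(\theta)$ has mean $w\sqrt{1+\theta^2}\ge w+w\theta^2/3$ on $[0,1]$, and it is $K/\sqrt n$-Lipschitz in $r_0$. Gaussian concentration on a grid of spacing $n^{-1/2}$ in $\theta$ gives (A2) with probability tending to one.
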